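# A short proof that dissipation FTRL converges in polymatrix zero-sum games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ota and Fujimoto expressed Follow the Regularized Leader (FTRL) in polymatrix zero-sum games as a Hamiltonian system. Their convergence theorem says that a perturbation of this system, the dissipation FTRL dynamics, tends to a Nash equilibrium whenever a fully mixed equilibrium exists. We prove it from two one-line identities and one elementary inequality for convex conjugates. The idea is that dissipation slows the strategies down, so any lasting payoff advantage would accumulate without bound, whereas the differences of cumulative payoffs stay bounded. The proof needs no positive definiteness of the Hessian and no invariance principle. It allows a continuum of equilibria and trajectories that meet the boundary of the strategy space, and it identifies the limit.

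## I. Introduction

Learning in a zero-sum game need not lead to equilibrium. If the game has a fully mixed Nash equilibrium, the continuous-time FTRL dynamics conserves the Fenchel coupling to it, and the strategies typically cycle [1].

Ota and Fujimoto [2] proved that this dynamics is generated by a Hamiltonian in which strategies and cumulative payoffs are conjugate (their Theorem 1). They then added a damping term, obtaining the *dissipation FTRL* (DFTRL) dynamics, and stated that it converges to a Nash equilibrium (their Theorem 2). The first theorem is checked by differentiating. The second concerns long-time behavior, and it is our subject.

The argument in [2] differentiates the Fenchel coupling and uses the Lagrange multipliers of the equilibrium to rewrite the result as a quadratic form in the Hessian of the dual regularizer. This shows that the coupling does not increase, and the argument ends there (see Appendix B). The usual way to finish would take four more steps:

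1. Show that the Hessian is definite along the simplex, which requires control of the boundary.
2. Show that the trajectory is precompact.
3. Apply LaSalle's invariance principle.
4. Recenter the coupling at an accumulation point and show that it tends to zero.

In this paper we take a shorter route, which never asks where the dissipation vanishes. Our contributions are the following.

- We prove the convergence theorem in full, for all continuous strongly convex regularizers and every damping strength $\alpha>0$ (Theorem 2). The two lines of Lemma 1 replace the computation in [2], and three short steps then give convergence to a single equilibrium.
- With a few more lines, the same proof identifies the limit (Corollary 1) and covers the continuous optimistic FTRL dynamics (Proposition 1).

### A. Related work

The dual regularizer was used as an energy for FTRL by Bailey and Piliouras [3] and by Wibisono, Tao, and Piliouras [4]. For the undamped dynamics, Mertikopoulos, Papadimitriou, and Piliouras [1] showed that a fully mixed equilibrium keeps the differences of cumulative payoffs bounded. Step 1 of our proof adapts their observation.

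The closest complete convergence proofs that we know concern discrete-time optimistic and extra-gradient methods [5–8]. Lazarsfeld et al. [7] treat optimistic multiplicative weights in two-player games with a unique interior equilibrium. They use discrete counterparts of both identities in our Lemma 1, and then bound the dissipation from below by the distance to equilibrium. Their later work [8] covers harmonic games and identifies the limit as a Bregman projection. Our Corollary 1 is the analogue for DFTRL. Both papers obtain linear rates, which we do not, and both use regularizers that are steep at the boundary and have stable Hessians. For the Euclidean regularizer in the interior, DFTRL is a linear case of Lu's high-resolution equation for the extra-gradient method [9].

Our Step 2 is a variant of the argument behind Barbălat's lemma [10], and Step 3 follows the idea of Opial's lemma [11]. What we add is the observation that, applied to the cumulative payoffs, these classical devices make any lower bound on the Hessian unnecessary.

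## II. Preliminaries

We use the setting of [2] in block notation. Agents $i=1,\dots,n$ have finite action sets $A_i$. A strategy profile $x=(x^1,\dots,x^n)$ lies in the product of probability simplices $\mathcal X\subset\mathbb R^d$, where $d=\sum_i|A_i|$. It is *fully mixed* if all its entries are positive.

The payoff matrices $U^{(ij)}$, with $U^{(ii)}=0$, are the blocks of a $d\times d$ matrix $U$, and agent $i$ receives $\langle x^i,(Ux)^i\rangle$. The game is *zero-sum* if $U^{(ji)}=-(U^{(ij)})^\top$ for all $i,j$, that is, if
$$
U^\top=-U .
$$
We assume this throughout, so $\langle v,Uv\rangle=0$ for all $v$. Vector norms are Euclidean, and matrix norms are operator norms.

Let $T\subset\mathbb R^d$ be the space of vectors whose entries sum to zero in every block, and let $P$ be the orthogonal projection onto $T$. Differences of strategy profiles lie in $T$. Put
$$
\mathcal E=\{p\in\mathcal X \mid PUp=0\}.
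$$
At a point of $\mathcal E$, each agent gets the same payoff from all of its actions. Hence every point of $\mathcal E$ is a Nash equilibrium. Conversely, a fully mixed Nash equilibrium lies in $\mathcal E$, because every action is played and so must be a best reply.

### A. Follow the Regularized Leader

Each agent has a continuous, strongly convex regularizer $h_i$ on its simplex. Write $h(x)=\sum_i h_i(x^i)$, and fix $\mu>0$ such that $h-\frac\mu2\|\cdot\|^2$ is convex. This class contains the smooth regularizers of [2] and the entropic regularizer. The *dual regularizer* is
$$
h^*(y)=\max_{z\in\mathcal X}\big(\langle z,y\rangle-h(z)\big)=\sum_i h_i^*(y^i). \tag{1}
$$
The FTRL dynamics of the cumulative payoffs $y$ and the strategies $x$ is
$$
\dot y=Ux,\qquad x=\nabla h^*(y).
$$

We need one standard fact, proved in Appendix A. The function $h^*$ is $C^1$, its gradient is the maximizer in (1), and
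$$
\mu\|\nabla h^*(y')-\nabla h^*(y)\|^2\le\langle\nabla h^*(y')-\nabla h^*(y),\,y'-y\rangle. \tag{2}
$$
In particular, the entries of each $\nabla h_i^*$ sum to one, so the constant-sum hypothesis of [2] holds automatically.

Let $S=S(y)$ be the Hessian of $h^*$ at a point where it exists. Taking $y'=y+sv$ and letting $s\to0$ gives, for every $v\in\mathbb R^d$,
$$
Sv\in T,\qquad \mu\|Sv\|^2\le\langle v,Sv\rangle,\qquad\text{and hence}\quad\|S\|\le1/\mu. \tag{3}
$$

## III. Convergence in polymatrix zero-sum games

### A. FTRL dynamics as Hamiltonian systems

We first recall the system that is to be perturbed. The Hamiltonian of Ota and Fujimoto is
$$
H(x,y)=\langle\nabla h^*(y),Ux\rangle=-\langle U\nabla h^*(y),x\rangle. \tag{4}
$$

**Theorem 1** (Ota and Fujimoto [2]). *Let $h^*$ be $C^2$. Hamilton's equations $\dot x=\nabla_yH$, $\dot y=-\nabla_xH$ are*
$$
\dot x=SUx,\qquad\dot y=U\nabla h^*(y). \tag{5}
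$$
*Their solutions with $x(0)=\nabla h^*(y(0))$ are exactly the FTRL trajectories.*

*Proof.* Differentiate the first expression in (4) in $y$ and the second in $x$ to get (5). An FTRL trajectory solves (5) by the chain rule. Conversely, along (5) the difference $\delta=x-\nabla h^*(y)$ satisfies the linear equation $\dot\delta=SU\delta$, whose coefficient is bounded by (3). Thus $\delta(0)=0$ forces $\delta\equiv0$. ∎

The derivation of (5) is the calculation of [2], included for completeness.

### B. Dissipation and conservation law

Let $\alpha>0$ and $g=USUx$. The DFTRL dynamics of [2] adds $\alpha Sg$ to $\dot x$ and $\alpha g$ to $\dot y$ in (5), again starting from $x(0)=\nabla h^*(y(0))$. The two added terms cancel in $\dot\delta$, so $\delta\equiv0$ as before. DFTRL is therefore the system
$$
\dot y=U(x+\alpha w),\qquad x=\nabla h^*(y),\qquad w=SUx. \tag{6}
$$

If $h^*$ is $C^2$, the vector field in (6) is continuous and bounded, so a solution on $[0,\infty)$ exists for every $y(0)$. The proof does not need this smoothness. By a *solution* we mean any locally absolutely continuous curve $y:[0,\infty)\to\mathbb R^d$ such that, for almost every $t$, the Hessian exists at $y(t)$ and (6) holds. Then $x$ is locally absolutely continuous too, since $\nabla h^*$ is Lipschitz by (2). Identities between derivatives are meant almost everywhere.

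**Lemma 1.** *Along a solution of (6), $\frac{d}{dt}h^*(y)\le-\alpha\mu\|w\|^2$, and $\langle p,y\rangle$ is constant for every $p\in\mathcal E$.*

*Proof.* By skew-symmetry and (3),
$$
\frac{d}{dt}h^*(y)=\langle x,U(x+\alpha w)\rangle=-\alpha\langle Ux,w\rangle\le-\alpha\mu\|w\|^2 .
$$
Since $Up\perp T$ and $x-p+\alpha w\in T$,
$$
\frac{d}{dt}\langle p,y\rangle=-\langle Up,\,x-p+\alpha w\rangle=0. \qquad ∎
$$

### C. Convergence of the dissipation FTRL dynamics

**Theorem 2** (stated in [2] as Theorem 2). *Suppose that a polymatrix zero-sum game has a fully mixed Nash equilibrium $x^*$, and let $\alpha>0$. Along every solution of the DFTRL dynamics (6), $x(t)$ converges to a Nash equilibrium as $t\to\infty$.*

*Proof.* **Step 1: payoff differences and total dissipation are bounded.** Let $r>0$ be the smallest entry of $x^*$. If $v\in T$ and $\|v\|\le r$, then $x^*+v\in\mathcal X$. So (1) and Lemma 1 give
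$$
\langle x^*+v,y(t)\rangle-\max_{\mathcal X}h\;\le\;h^*(y(t))\;\le\;h^*(y(0))-\alpha\mu\int_0^t\|w\|^2ds .
$$
The term $\langle x^*,y(t)\rangle$ is constant, again by Lemma 1. Maximizing over $v$, we obtain a constant $C$ such that
$$
r\|Py(t)\|+\alpha\mu\int_0^t\|w\|^2ds\le C\qquad\text{for all }t\ge0. \tag{7}
$$

**Step 2: every accumulation point is an equilibrium.** We have $\dot x=S\dot y=w+\alpha SUw$, so $\|\dot x\|\le K\|w\|$ with $K=1+\alpha\|U\|/\mu$. Fix $\tau>0$. By (7) and the Cauchy–Schwarz inequality,
$$
\varepsilon(t):=\int_t^{t+\tau}\|w\|\,ds\longrightarrow0\qquad(t\to\infty).
$$
On $[t,t+\tau]$ the strategy stays within $K\varepsilon(t)$ of $x(t)$. Integrating (6) over this interval gives
$$
\|y(t+\tau)-y(t)-\tau Ux(t)\|\le\|U\|(\tau K+\alpha)\,\varepsilon(t)\longrightarrow0 .
$$
Apply $P$ and use (7) to get $\limsup_{t\to\infty}\|PUx(t)\|\le 2C/(r\tau)$. As $\tau$ is arbitrary, $PUx(t)\to0$. Hence all accumulation points of $x(t)$ as $t\to\infty$ lie in $\mathcal E$.

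**Step 3: there is only one accumulation point.** Suppose that $x(t_k)\to p$ and $x(s_k)\to q$ with $t_k,s_k\to\infty$. By Step 2 and Lemma 1, the vector $\Delta_k=y(t_k)-y(s_k)$ is orthogonal to both $p$ and $q$. So (2) gives
$$
\mu\|x(t_k)-x(s_k)\|^2\le\big\langle (x(t_k)-p)-(x(s_k)-q),\,\Delta_k\big\rangle .
$$
The first vector on the right lies in $T$ and tends to zero, while $P\Delta_k$ is bounded by (7). Hence $p=q$. Since $\mathcal X$ is compact, $x(t)$ converges to a point of $\mathcal E$. ∎

If the equilibrium is unique, the limit is $x^*$. In general the conserved quantities determine it.

**Corollary 1.** *In Theorem 2, the limit $p$ is the unique maximizer of $\langle q,y(0)\rangle-h(q)$ over all Nash equilibria $q$. In particular, it does not depend on $\alpha$.*

*Proof.* Let $q$ be a Nash equilibrium. Adding the agents' best-reply inequalities gives $\langle z,Uq\rangle\le\langle q,Uq\rangle=0$ for all $z\in\mathcal X$. Also $\langle x^*,Uq\rangle=-\langle Ux^*,q-x^*\rangle=0$. Taking $z=x^*\pm v$ for small $v\in T$ shows that $q\in\mathcal E$.

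Since $x(t)$ is the maximizer in (1), Lemma 1 yields
$$
h(x(t))-h(q)\le\langle x(t)-q,y(t)\rangle=\langle x(t)-p,Py(t)\rangle+\langle p-q,y(0)\rangle .
$$
Letting $t\to\infty$ and using (7) gives $h(p)-h(q)\le\langle p-q,y(0)\rangle$, so $p$ is a maximizer. It is unique because $\mathcal E$ is convex and $h$ is strictly convex. ∎

Ota and Fujimoto showed that DFTRL agrees to first order in $\alpha$ with the continuous optimistic FTRL dynamics,
$$
\dot y=U(x+\alpha\dot x),\qquad x=\nabla h^*(y). \tag{8}
$$
The proof above applies to (8) directly, with no expansion in $\alpha$.

**Proposition 1.** *For every $\alpha>0$, Theorem 2 and Corollary 1 also hold for locally absolutely continuous solutions of (8) on $[0,\infty)$.*

*Proof.* Besides $\dot y=U(x+\alpha w)$, we used only three properties of $w$:
$$
w\in T,\qquad \langle Ux,w\rangle\ge\mu\|w\|^2,\qquad \|\dot x\|\le K\|w\|.
$$
For $w=\dot x$ the first and third are clear. For the second, skew-symmetry gives $\langle Ux,\dot x\rangle=\langle\dot y,\dot x\rangle$. This is at least $\mu\|\dot x\|^2$, by (2) applied to difference quotients. ∎

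## IV. Examples

We illustrate the results with Matching Pennies. Let
$$
M=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
$$

The first example is the three-player game simulated in [2], with $U^{(12)}=U^{(23)}=U^{(31)}=M$. Its equilibria are the profiles $x^1=x^2=x^3=(\theta,1-\theta)$ with $0\le\theta\le1$. Start from fully mixed strategies $x^i(0)=(\xi_i,1-\xi_i)$. Corollary 1 reduces to a maximization over $\theta$, and the limit is given by
$$
\frac{\theta}{1-\theta}=\prod_{i=1}^3\Big(\frac{\xi_i}{1-\xi_i}\Big)^{1/3}
\qquad\text{and}\qquad
\theta=\frac{\xi_1+\xi_2+\xi_3}{3}
$$
for the entropic and the Euclidean regularizer, respectively.

The second example is the two-player game $U^{(12)}=M$ with $h=\frac12\|\cdot\|^2$. On the open set where $y^i_1-y^i_2>1$ for both agents, each plays $(1,0)$ and $S=0$. There is no dissipation at all on this set, although the profile is not an equilibrium. So no pointwise lower bound on the dissipation by the distance to equilibrium holds in the generality of Theorem 2. Instead, $y^2_1-y^2_2$ falls at rate $2$ until the second agent starts to move. This drift is the mechanism used in Step 2.

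## V. Discussion

Convergence of DFTRL follows from the estimate (7) and the conservation law in Lemma 1. The integral term in (7) makes the strategies slow down. The bound on $Py$ then forces them toward the set of equilibria, and the conserved quantities select one point of that set.

The argument has limits. Like the theorem of [2], it assumes a fully mixed equilibrium, which enters through $r>0$. For a dual regularizer that is not $C^2$, it applies to every solution but does not construct one. We have also made no attempt to obtain rates, for which the methods of [7, 8] are the natural tool.

## Appendix A: Properties of the dual regularizer

We prove the standard fact used in Sec. II A. The maximizer in (1) exists by compactness and is unique by strict convexity. Let $x$ and $x'$ be the maximizers for $y$ and $y'$, and put $\phi(z)=\langle z,y\rangle-h(z)$. For $0<s<1$, strong convexity of $h$ gives
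$$
\phi(x)\ge\phi\big((1-s)x+sx'\big)\ge(1-s)\phi(x)+s\phi(x')+\frac\mu2s(1-s)\|x'-x\|^2 .
$$
Rearranging, dividing by $s$, and letting $s\to0$ gives $\phi(x)-\phi(x')\ge\frac\mu2\|x'-x\|^2$. Adding the same inequality with $y$ and $y'$ exchanged, we get
$$
\mu\|x'-x\|^2\le\langle x'-x,y'-y\rangle .
$$
In particular, the maximizer is a Lipschitz function of $y$. Finally, (1) implies
$$
\langle x,y'-y\rangle\le h^*(y')-h^*(y)\le\langle x',y'-y\rangle .
$$
Thus $h^*$ is $C^1$ with $\nabla h^*(y)=x$, and (2) follows.

## Appendix B: Comments on the paper by Ota and Fujimoto

**The original argument.** Reference [2] proves $dG_F/dt\le0$ for the Fenchel coupling
$$
G_F=h(x^*)+h^*(y)-\langle x^*,y\rangle .
$$
This inequality is correct, and it follows by subtracting the two identities of Lemma 1. It does not by itself give convergence. The Hessian is called positive definite in [2], but the constant-sum hypothesis puts the all-ones vector of each block in its kernel.

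**The meaning of the conclusion.** Every point of $\mathcal E$ is a stationary strategy profile of DFTRL. When there are several equilibria, $G_F$ therefore need not tend to zero for a prescribed $x^*$. The conclusion of [2] must be read as convergence to some Nash equilibrium, which is what its three-player simulations show and what Theorem 2 proves.

**The Euclidean formula.** For the Euclidean regularizer, [2] uses $\nabla h_i^*(y^i)=(Py)^i+\mathbf 1/|A_i|$. This agrees with (1) while the strategies are fully mixed, the regime considered there. Using it for all $y$ amounts to taking the maximum in (1) over the affine hull of $\mathcal X$.

Our proof covers that convention too, for any $h$ that is strongly convex on the affine hull. Define $\mathcal E$ as a subset of the hull. Then (2), (3), Lemma 1, and the three steps hold as written, except for the final appeal to compactness of $\mathcal X$. In its place, $x=\nabla h^*(Py)$ is bounded by (2) and (7). So $x(t)$ converges to a point $p$ with $PUp=0$, and $p$ is a Nash equilibrium whenever the trajectory stays in $\mathcal X$.
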